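# How Much Does Slack Aggregation Overfit in Federated Adversarial Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Slack Federated Adversarial Learning (SFAL) gives extra weight, in every round, to the clients with the smallest adversarial loss. It has been recommended over uniform averaging (VFAL) as a way to improve generalization. We determine its worst-case generalization error on convex adversarial losses, up to logarithms, and reach the opposite conclusion. Fix the number of clients and the slack, give each client $n$ examples from the same distribution, and run $T\lesssim n$ rounds of small local steps whose sizes sum to $\tau$. The error of VFAL is $O(\tau/n)$, whereas that of SFAL is $\tilde\Theta(\tau\sqrt T/n)$. At the standard horizon $\tau=\sqrt n$, two honest clients can reach training risk $O(1/\sqrt n)$ and test risk $\tilde\Omega(\sqrt{T/n})$, although either client alone would have test risk $O(1/\sqrt n)$. The matching upper bound covers general dynamic aggregation: data-dependent weights of entropy $b$ cost a factor $\sqrt b$, where existing stability bounds give a factor $b$.

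## 1 Introduction

Federated Adversarial Learning (FAL) trains a robust model by running adversarial training on each client and aggregating the results. *Vanilla FAL (VFAL)* averages the local models uniformly (McMahan et al. 2017; Zizzo et al. 2020). *Slack FAL (SFAL)* ranks the clients by loss and favors those with small loss (Zhu et al. 2023).

Ding et al. (2024) studied the generalization of both algorithms. They concluded that slack divides several terms of the error by a factor $r_\alpha>1$, and they proposed further dynamic aggregation rules. Their analysis compares runs on neighboring datasets under the same weights. However, changing one example can change the ranking in every later round.

This dependence might appear harmless. With two clients, the ranking is one bit per round. It compares two averages of $n$ losses and changes the weights only by a constant factor. If the clients share a distribution, every weighting also has the same population objective. This leads to the question: ***How much overfitting can be caused by ranking clients by their loss?***

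Our contributions are as follows.

(1) We prove that SFAL can overfit by a factor $\tilde\Omega(\sqrt T)$ more than VFAL ever does. This holds for every fixed number $m\ge2$ of identically distributed clients and every fixed positive slack. It persists as the step size tends to zero.

(2) We prove a dimension-free upper bound in terms of the entropy of the aggregation weights. For fixed $m$ and slack, it matches the lower bound up to logarithms.

(3) We derive a remedy: refreshing the ranking in only $k$ rounds replaces $\sqrt T$ by $\sqrt k$.

## 2 Related Work

Stability bounds are known for smooth losses (Hardt et al. 2016), nonsmooth convex losses (Bassily et al. 2020), adversarial training (Xiao et al. 2022), and federated averaging (Sun et al. 2024). Gradient descent can overfit convex losses (Amir et al. 2021; Livni 2024; Schliserman et al. 2025; Burla and Livni 2026). With uniform weights and sufficiently small steps, however, its error is $O(\tau/n)$. Boudou et al. (2026a,b) study non-affine and Byzantine-robust aggregation. Our lower bound concerns actual test risk under a fixed loss-ranking rule, with no malicious participant.

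In adaptive data analysis, an output with $b$ bits has error $O(\sqrt{b/n})$ on bounded losses (Dwork et al. 2015; Xu and Raginsky 2017). This does not apply to SFAL, whose output also depends on the data through all its gradients. A union bound over weight sequences in the stability bound of Bousquet et al. (2020) gives a term $\tilde O(b\tau/n)$. The underlying tail bound is sharp for general stable algorithms (Dewasurendra 2026). We use convexity to obtain $\sqrt b$.

Our proofs borrow several ideas.

- The lower bound uses the test loss of Feldman (2016) and records the sample in auxiliary coordinates, as in Livni (2024) and Schliserman et al. (2025). It also uses the set fingerprints of Minsky et al. (2003) and rotation by successive projections, as in Kopecká and Paszkiewicz (2017).
- The upper bound uses supersamples (Steinke and Zakynthinou 2020), information-theoretic chaining (Asadi et al. 2018), and reference trajectories (Amir et al. 2022). Lemma 3 is a decomposition in the spirit of Raghavendra and Tan (2012) and Eldan (2020).

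## 3 Preliminaries

### 3.1 Federated Adversarial Learning

Client $i\in[m]$ holds a sample $\mathcal S_i$ of $n$ examples from $P_i$. All $N=mn$ examples are independent. For $z=(x,y)$, the adversarial loss is
$$f(\theta;z)=\max_{\|x'-x\|\le\rho}\ell(\theta;(x',y)).$$
Let $R_i$ and $R_{\mathcal S_i}$ be the population and empirical risks of client $i$, and let $R$ and $R_{\mathcal S}$ be their averages over clients.

**Assumption 1.** Each $f(\cdot\,;z)$ is convex and $1$-Lipschitz on $\mathbb R^d$.

We take the sample space to be finite to avoid measurability questions. No upper bound depends on its size.

Training starts at $\theta_0=0$. In round $t=0,\dots,T-1$, each client takes $K$ subgradient steps of size $\eta$ from $\theta_t$, using uniformly drawn local examples, and obtains $\theta^t_{i,K}$. The server chooses a probability vector $(w_{i,t})_i$ and sets
$$\theta_{t+1}=\sum_iw_{i,t}\theta^t_{i,K}.$$
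We write $h=K\eta$ and $\tau=hT$. Throughout, $K\ge N^2$. This makes the known instability of finite subgradient steps negligible and isolates the effect of aggregation.

### 3.2 Stability and Generalization

The generalization error is
$$\varepsilon_{gen}=\mathbb E[R(\theta_T)-R_{\mathcal S}(\theta_T)].$$
If replacing any one example moves an algorithm's output by at most $\epsilon$, then exchanging that example with a fresh copy gives $|\varepsilon_{gen}|\le\epsilon$.

## 4 Vanilla FAL Algorithm

VFAL uses $w_{i,t}=1/m$. The following baseline is a standard stability estimate.

**Theorem 1.** *Under Assumption 1, for arbitrary $P_1,\dots,P_m$, VFAL satisfies $|\varepsilon_{gen}|\le8\tau/N$.*

**Remark 1.** At a fixed horizon $\tau$, additional rounds cost nothing. The case $m=1$ describes a client training alone.

## 5 Slack FAL Algorithm

### 5.1 The $\alpha$-Slack Mechanism

Fix $\alpha\in(0,1)$ and $1\le\hat m\le m/2$. After local training, client $i$ reports $R_{\mathcal S_i}(\theta^t_{i,K})$. The $\hat m$ clients with the smallest reports receive weight $w_+$ and the others receive $w_-$, where
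$$w_\pm=\frac{1\pm\alpha}{(1+\alpha)\hat m+(1-\alpha)(m-\hat m)}.$$
Ties are broken arbitrarily.

### 5.2 Generalization Bounds of SFAL

**Theorem 2.** *Fix $m\ge2$, $\hat m$ and $\alpha$. There are $c,C>0$ with the following property. Let $n\ge C$, $\log^{22}n\le T\le cn$, $K\ge n^{18}$ and $\eta>0$. There are a nonnegative adversarial loss satisfying Assumption 1 in dimension $O(n^5)$, and a distribution shared by all clients, for which SFAL satisfies*
$$R(\theta_0)\le\frac{C\tau}n,\qquad \mathbb ER_{\mathcal S}(\theta_T)\le\frac{C\tau}n,\qquad \varepsilon_{gen}\ge\frac{\tau\sqrt T}{n\log^{11}n}.$$

**Remark 2.** On this instance, a client training alone has expected test risk $O(\tau/n)$. This follows from Theorem 1, Lemma 2, and the fact that gradient flow decreases training risk. For $\tau=\sqrt n$ and $T=\Theta(n)$, that risk is $O(n^{-1/2})$, while the risk of SFAL is $\tilde\Omega(1)$.

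The proof has four stages.

1. Favored clients fit their examples faster and remain favored. The model thereby records which of two groups owns each example.
2. The examples read this record, so the two groups begin to act like heterogeneous clients.
3. Their reported losses become tied. A tiny convex term then makes the rankings spell a fingerprint of the sample, which local training stores in the model.
4. The fingerprint separates the sample from every nearby sample. A final convex term moves the model in a direction that harms only unseen examples.

Our second result limits what any rule can do.

**Theorem 3.** *Under Assumption 1, let the weights depend arbitrarily on the data and the training history. Suppose that $w_{i,t}\le\kappa/m$, and that the array $W=(w_{i,t})$ takes finitely many values and has entropy at most $b$ nats, where $b\ge1$. Let $M^2=\mathbb E\|\theta_T-\theta^\circ\|^2$ for any fixed $\theta^\circ$. Then, for an absolute constant $C$,*
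$$|\varepsilon_{gen}|\le C\sqrt b\left(\frac{\kappa\tau(\sqrt m+\log n)}N+\frac M{\sqrt N}\right).$$
*If $P_1=\dots=P_m$, the term containing $M$ can be dropped.*

For SFAL we may take $\kappa=(1+\alpha)/(1-\alpha)$ and $b=mT$. If the ranking is refreshed in only $k$ prespecified rounds, we may take $b=mk$. This gives Table 1.

| Aggregation | Worst-case generalization error |
|---|---|
| VFAL | $O(\tau/n)$ |
| SFAL | $\tilde\Theta(\tau\sqrt T/n)$ |
| SFAL with $k$ rankings | $O(\tau\sqrt k\log n/n)$ |

*Table 1: Results for identically distributed clients and fixed $m,\hat m,\alpha$, in the range of Theorem 2.*

**Remark 3.** The factor $r_\alpha$ of Ding et al. is obtained by assuming equal weights in neighboring runs and then subtracting one upper bound from another. Neither step is valid in general. Their displayed bounds contain further terms and step-size conditions. What Theorem 2 refutes is the conclusion that SFAL always improves on VFAL.

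**Remark 4.** Our local update is their surrogate smoothness approximation. Their randomized smoothing, with any radius $\gamma$ and any number of perturbations, does not remove the lower bound in high dimension. Pad the $d_0$ coordinates of our instance with unused coordinates until $\gamma\sqrt{d_0/d}\le\eta$. The perturbed gradients then satisfy the subgradient inequality with expected error at most $2\eta$. This changes only the constant in Lemma 2.

## 6 Conclusion

Ranking identically distributed clients by loss can multiply the generalization error by $\tilde\Theta(\sqrt T)$. Ranking only in rounds $0,1,2,4,\dots$ reduces this cost to logarithmic factors.

These are worst-case statements, and we have not optimized the exponents in Theorem 2. The sharp dependence on $m$ and $\alpha$ remains open. So do the regime $T\gg n$ and the variant that ranks losses before local training.

## Appendix A. Useful Lemmas

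A convex Lipschitz function $F$ has a unique subgradient flow $\dot x\in-\partial F(x)$ from every starting point. Along any absolutely continuous curve, at almost every time, $\frac d{ds}F(x)=\langle g,\dot x\rangle$ for all $g\in\partial F(x)$ (Brézis 1973).

The *ideal run* with weights $W$ replaces each local training phase by the flow of $R_{\mathcal S_i}$ for time $h$.

**Lemma 1.** *If $\dot x\in-\partial F(x)$ and $\dot y\in-\partial F(y)+e(s)$, then*
$$\|x(h)-y(h)\|\le\|x(0)-y(0)\|+\int_0^h\|e(s)\|\,ds.$$
*Hence adding forces $e_{i,t}$ to the local flows moves the ideal output by at most $\sum_{t,i}w_{i,t}\int_0^h\|e_{i,t}\|$.*

*Proof.* Monotonicity of $\partial F$ gives $\frac12\frac d{ds}\|x-y\|^2\le\|e\|\|x-y\|$. Integrate, and use the triangle inequality at each aggregation. ∎

**Lemma 2.** *Couple the actual run with the ideal run that uses the same realized weights, all at most $\kappa/m$. There is a random variable $\mathcal E$ with $\|\mathcal E\|_{L^2}\le3\tau/\sqrt K$ such that the outputs differ by at most $\kappa\mathcal E$ and all local endpoints differ by at most $m\mathcal E$.*

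*Proof.* Condition on the data and the history before a round. Compare a client's iterates $x_k$ with the flow $x(s)$ from the same point, and put $e_k=x_k-x(k\eta)$.

Over one step the flow moves by $-\eta\bar g_k$, where $\bar g_k$ is an average of subgradients at points within $\eta$ of $x(k\eta)$. Thus $\bar g_k$ satisfies the subgradient inequality at $x(k\eta)$ up to $2\eta$. If $g_k$ is the conditional mean of the stochastic subgradient, then $\langle g_k-\bar g_k,e_k\rangle\ge-2\eta$. Consequently,
$$\mathbb E\|e_{k+1}\|^2\le\mathbb E\|e_k\|^2+8\eta^2,\qquad\mathbb E\|e_K\|^2\le8h^2/K.$$
Let $m\mathcal E$ be the sum of $\|e_K\|$ over all clients and rounds. Apply Minkowski's inequality and Lemma 1. ∎

If $\sigma$ is uniform on $\{\pm1\}^k$ and $Y$ is finite-valued, then Pinsker's inequality and independence of the coordinates give
$$\mathbb E\|\mathbb E[\sigma\mid Y]\|^2\le2\sum_jI(\sigma_j;Y)\le2H(Y).\tag{1}$$

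**Lemma 3.** *For such a $\sigma$ and any finite-valued $W$, there is a function $Y$ of $(\sigma,W)$ that determines $W$ and satisfies*
$$H(Y)\le2H(W),\qquad\operatorname{Cov}(\sigma\mid Y)\preceq12I\quad\text{almost surely}.$$

*Proof.* Among the finitely many partitions $Y$ that refine $W$, maximize
$$V(Y)=\mathbb E\|\mathbb E[\sigma\mid Y]\|^2-4H(Y).$$
By (1), $-2H(Y)\ge V(Y)\ge V(W)\ge-4H(W)$.

Suppose that, on some cell, $\langle v,\sigma\rangle$ has variance $\lambda>0$ for a unit vector $v$. Standardize this variable, round it to the nearest integer $X$, and split the cell according to $X$. The remaining variance is at most $\lambda/4$. So, per unit mass of the cell, the first term of $V$ gains at least $3\lambda/4$.

Also $\mathbb E|X|\le3/2$. Comparing with the distribution $2^{-|x|}/3$ gives $H(X)\le\log3+\frac32\log2<9/4$. Maximality therefore forces $3\lambda/4\le9$. ∎

## Appendix B. Generalization Analysis of VFAL

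*Proof of Theorem 1.* Replacing one example adds a force of norm at most $2/n$ to one client of weight $1/m$. By Lemma 1, the ideal output moves by at most $2\tau/N$. By Lemma 2, passing to the actual run changes the generalization error by at most $6\tau/\sqrt K\le6\tau/N$. ∎

## Appendix C. Generalization Analyses of SFAL

### C.1 The Instance for Theorem 2

Constants may depend on $m,\hat m,\alpha$, and $n$ is large.

**Normalization.** It suffices to construct an $O(1)$-Lipschitz convex loss for $h=n$. Indeed, if $f$ is $G$-Lipschitz, then $(\xi/G)f(\theta/\xi)$ is $1$-Lipschitz. Its run with local time $h=\xi Gn$ is the original run scaled by $\xi$, and all risks are multiplied by $h/(G^2n)$.

The resulting $1$-Lipschitz loss $f$ can be realized as an adversarial loss. Take clean input $x=0$, label $z$, radius $\rho=1$, and
$$\ell(\theta;(x,z))=\langle x,\theta\rangle-\max_{\|\theta'\|\le2\tau}\{\langle x,\theta'\rangle-f(\theta';z)\}.$$
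This loss is affine in $\theta$. Its maximum over $\|x\|\le1$ equals $f$ on the ball of radius $2\tau$, whose interior contains every iterate.

**Data and words.** Examples are uniform on $[n^4]$. Let $\mathcal U$ be the family of $N$-element subsets of $[n^4]$, and fix a prime $\mathsf p\in(2n^4,4n^4)$.

A *word* encodes a pair in $[n]\times\mathbb F_{\mathsf p}$. It consists of the prefix $1110$, then a fixed-length binary representation with $0\mapsto01$ and $1\mapsto10$, then a final $0$. All words have the same length $L=\Theta(\log n)$ and the same number $k_0$ of ones. For $U\in\mathcal U$, let $A_j(U)$ encode
$$\Big(j,\ \prod_{z\in U}(n^4+j-z)\bmod\mathsf p\Big).$$

We need two facts.

- **(W1)** If $|U\setminus U'|=k\ge1$, then $A_j(U)=A_j(U')$ for fewer than $k$ indices $j$. After canceling common nonzero factors, we are comparing distinct monic polynomials of degree $k$.
- **(W2)** In a zero-padded concatenation of words, suppose that a window of length $L$ has a one wherever a word $A$ does. Then the window is one of the concatenated words and equals $A$. The prefix forces alignment, and equal weight forces equality.

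By a standard random choice, there are unit vectors $e_U$, $U\in\mathcal U$, in dimension $O(N\log n)$ with $|\langle e_U,e_{U'}\rangle|\le1/10$ for $U\ne U'$.

**Parameters.** For a small constant $\epsilon>0$, set
$$a=\lfloor T/L^6\rfloor,\quad B=\lfloor T/(2L)\rfloor,\quad J=6L+12,\quad\mu=\cos^{2L}\tfrac\pi{2L},\quad\Gamma=\epsilon(w_+-w_-)a,$$
$$\Delta=\frac{w_-\Gamma}{4J},\qquad\delta=\frac\Delta{4JL},\qquad\omega=\frac{\delta\mu^L}{k_0+1},\qquad\nu=\frac\omega{30a},\qquad\lambda=n^{-6}.$$
Then $e^{-3}\le\mu^L\le e^{-2}$ and $\omega=\Theta(a/L^4)$. In particular,
$$a\ge L^3,\qquad6a^2\le B\omega/10,\qquad\omega\sqrt B=\Theta(T^{3/2}/L^{10.5}).\tag{2}$$
Define $\delta_+,\delta_-=O(\delta)$ by
$$\hat mw_+\delta_++(1-\hat mw_+)\delta_-=0,\qquad\hat mw_-\delta_++(1-\hat mw_-)\delta_-=\delta.\tag{3}$$

**Coordinates.** The model consists of:

- scalars $x_z,q_z$ for each example, $y_A$ for each word, and $u$;
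- three clocks $c_1,c_2,c_3$, for which we write $\gamma_k=c_k/\sqrt n$;
- a register $p=(p',p'')\in\mathbb R^L\times\mathbb R^L$;
- a vector $v$ in the space of the $e_U$.

The total dimension is $O(n^5)$.

**Instructions.** Let $\mathbb B=\{p:\|p\|\le L\delta\}$. Let $\Pi$ be the cyclic shift with $(\Pi\xi)_{j+1}=\xi_j$, and put $\phi_k=k\pi/(2L)$. For each sign $\sigma$, consider the following ordered list of $2L+3$ convex $1$-Lipschitz functions.

1. *Write:*
$$\frac{(\max_A[\langle A,p'\rangle-\vartheta_A-y_A])_+}{\sqrt{k_0+1}},\qquad\vartheta_A=\delta\sum_jA_j\mu^{j-1}-\delta\mu^L\ge\delta.$$
2. *Shift:* the functions $\operatorname{dist}(p,V\cap\mathbb B)$. Here $V$ runs through $\{(\xi\cos\phi_k,\xi\sin\phi_k):\xi\in\mathbb R^L\}$ for $k=0,\dots,L$, and then through $\{(\Pi\xi\sin\phi_k,\xi\cos\phi_k):\xi\in\mathbb R^L\}$ for $k=1,\dots,L$.
3. *Input:* $\operatorname{dist}(p,\{p'_1=\delta_\sigma\}\cap\mathbb B)$.

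Each shift projection after the first multiplies $\xi$ by $\cos\frac\pi{2L}$. Together they therefore send $p\in\mathbb B$ to $(\mu\Pi p',0)$.

Let $g^\sigma_{J-3k}$ be the $k$th instruction, and let $g_j^\sigma=0$ for all other $j\in\{0,\dots,J\}$. Define
$$l_j(r)=\Big(1+\frac jJ\Big)(r-\Delta)-\frac{\Delta j^2}{2J},\qquad\Psi(r,p,y)=\Big(\max_{\sigma,j}[l_j(\sigma r)+g_j^\sigma(p,y)]\Big)_+.$$

**The tie-breaker.** Define bits $\beta_t(U)$ as follows. In rounds $3a\le t<3a+BL$ they spell $A_1(U),\dots,A_B(U)$, each word from its last symbol to its first. All other bits are zero.

For a partition $U=U^+\cup U^-$ with $|U^+|=\hat mn$, and for $0\le t<T$, let $\zeta_{t+1}(U^+,U^-)$ be the point $\zeta=(c_3,q)$ with
$$\gamma_3=t+\tfrac43,\qquad q=\tfrac13(w_+\mathbf 1_{U^+}+w_-\mathbf 1_{U^-}).$$
These points are separated by a constant. Using disjoint smooth bumps, choose $\varphi_z$ with $|\varphi_z|\le1$, with gradient and Hessian of norm $O(1)$, and with
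$$\varphi_z(\zeta_{t+1}(U^+,U^-))=\sigma(2\beta_t(U)-1)\quad\text{for }z\in U^\sigma.$$
Let $\mathcal H$ be a Huber function equal to $C_1\|\zeta\|^2$ on a ball of radius $O(n^{3/2})$ containing the bumps. For a large constant $C_1$, the function $\mathcal H+1+\varphi_z$ is nonnegative, convex, $O(1)$-smooth and $O(n^{3/2})$-Lipschitz.

**The loss.** Put
$$\Phi_U=\sum_{z\in U}x_z+\sum_{j\le B}y_{A_j(U)}-\sqrt B\langle e_U,v\rangle.$$
Let $f(\theta;z)=f_1+\dots+f_5$, where
$$\begin{aligned}
f_1&=(2a-\gamma_1-\epsilon x_z)_++(3T-\gamma_1)_+,\\
f_2&=\Psi(x_z-u,p,y),\\
f_3&=\big(\gamma_2-2T+4a+\tfrac\nu n\max_{U'}\Phi_{U'}\big)_++2(3T-\gamma_2)_+,\\
f_4&=\big(\max_{U'\not\ni z}\langle e_{U'},v\rangle-\omega\sqrt B/100\big)_+,\\
f_5&=(1-\gamma_3-q_z)_++(3T-\gamma_3)_++\lambda(\mathcal H+1+\varphi_z)(\zeta).
\end{aligned}$$
This loss is nonnegative, convex and $O(1)$-Lipschitz, and $f(0;z)=O(T)$.

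### C.2 Proof of Theorem 2

With probability $1-O(n^{-2})$, the examples are distinct. Assume this, and let $U$ be their set. The clients favored in round $0$ form group $+$, and the others form group $-$. Their examples form $U^+$ and $U^-$.

Put $t_1=\lfloor(1-2\epsilon^2)a\rfloor$. Call a weight sequence *admissible* if:

- group $+$ is ranked first in rounds $1\le t<t_1$;
- in rounds $2a<t<T-3a$, group $+$ is ranked first when $\beta_t(U)=0$ and last when $\beta_t(U)=1$.

The other rankings are unrestricted. We analyze ideal runs with admissible weights. We will show that admissibility before a restricted round forces the required ranking in that round, with margin at least $\lambda$.

We first use a simplified loss. Delete $f_4$. Delete the first hinge of $f_3$ before round $T-3a$, and afterwards replace its maximum by $\Phi_U$. Step 5 will show that this does not change the run.

By symmetry, the coordinates $x_z$ belonging to one client remain equal. During that client's local run, write $x$ for their value and $r=x-u$. Then
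$$n\dot x=\epsilon\chi_1-\psi-\nu\chi_3,\quad\dot u=\psi,\quad n\dot\gamma_1=1+\chi_1,\quad n\dot\gamma_2=2-\chi_3.\tag{4}$$
Here $\chi_1,\chi_3\in[0,1]$ are the multipliers of the first hinges of $f_1$ and $f_3$, and $\psi$ is the $r$-component of the subgradient of $\Psi$. No clock $\gamma_k$ reaches $3T$.

**Step 1: Bounds for all rounds.** The term $f_3$ lowers any coordinate of $x$ or $y$ by at most $3a\nu=\omega/10$ in total. Nothing else lowers $y$, so $\vartheta_A+y_A>0$. The write instruction thus never increases $\|p\|$. The other instructions pull $p$ toward subsets of $\mathbb B$. Hence $p\in\mathbb B$, and
$$0\le g_j^\sigma\le2L\delta=\Delta/(2J).\tag{5}$$

By (5), every active piece of $\Psi$ other than the zero function has $\sigma r>0$. Thus $\psi$ is zero or has the sign of $r$. Its magnitude is at most $2$, and is at least the total multiplier of these pieces. In particular, $|\psi|\ge1$ whenever $\Psi>0$.

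So $\Psi$ moves $x$ and $u$ toward each other. Since $\gamma_1\ge t$, we have $\chi_1=0$ after round $2a$. During a round $t<T-3a$, it follows that
$$0\le x_z,u\le\epsilon\min(t+1,3a).\tag{6}$$
Afterwards these coordinates lie in $[-\omega/10,3\epsilon a]$.

In every round, $\int|\psi|\le|r(0)|+\epsilon+\nu\le a$. Therefore
$$\Psi\text{ adds at most }a\text{ to }\textstyle\sum_Ay_A\text{ per round}.\tag{7}$$

Before round $T-3a$, whenever $\Psi>0$,
$$\dot\Psi\le\psi\dot r=-\psi^2+\psi(\epsilon\chi_1-\psi)/n\le-1.$$
Initially $\Psi\le2|r|<n$, so each such local run ends with $\Psi=0$. In particular, it ends with $|r|\le\Delta$.

**Step 2: The tie-breaker.** Only $f_5$ involves $\zeta$. With $\lambda=0$, its first hinge closes at time $n/3$ of round $0$. Every later round $t$ then moves linearly from $\zeta_t$ to $\zeta_{t+1}$, with velocity $e=\nabla\gamma_3$. By Lemma 1, restoring $\lambda$ changes all paths by $O(\lambda n^{7/2})$.

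Let $F_i$ be the average of $\mathcal H+1+\varphi_z$ over client $i$. For $t\ge1$, the contribution of $f_5$ to its report is a client-independent quantity plus
$$\lambda\int_0^n\langle e,\nabla F_i(\zeta(s))\rangle\,ds+\lambda F_i(\zeta(n))
=\lambda[2F_i(\zeta_{t+1})-F_i(\zeta_t)]+O(\lambda^2n^5).$$
The values of $F_i$ for the two groups differ by $\pm2$ at both points. Thus $f_5$ orders the groups as prescribed by $\beta_t(U)$, with margin at least $\lambda$ and at most $O(\lambda)$.

**Step 3: The groups separate.** For $t<t_1$, (6) gives $\chi_1=1$ throughout the round. The contribution of $\Psi$ to the local change in $x$ is $-(u_{\rm end}-u_{\rm start})/n$. So if group $+$ has won every round before $t$, a client of group $\sigma$ finishes round $t$ with
$$x=\epsilon w_\sigma t+\epsilon+O(\epsilon(t+1)^2/n).$$
For $t\ge1$ and small $c$, group $+$ then has smaller $f_1$ by at least $\epsilon^2(w_+-w_-)/2$. All other terms agree up to $O(\lambda)$. This forces the first admissibility condition.

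Within $4\epsilon^2a+3$ rounds after $t_1$, we have $\gamma_1>2a$, and the first hinge of $f_1$ closes permanently. In rounds $2a\le t<T-3a$, every $z\in U^\sigma$ therefore satisfies
$$|x_z-\epsilon w_\sigma a|=O(\epsilon^3a+\epsilon+\epsilon aT/n)\le w_-\Gamma/8,\tag{8}$$
provided $\epsilon$ and $c$ are small enough.

In these rounds $f_1$, $f_2$ and $f_3$ contribute equally to all reports. Step 2 now forces the second admissibility condition.

**Step 4: The rankings are stored.** Consider a round $2a<t<T-3a$. In the previous round, each client ended with $|x-u|\le\Delta$, and each group had total weight at least $w_-$. By (8), a client of group $\sigma$ starts with
$$\sigma r\ge\tfrac34w_-\Gamma-\Delta\ge J\Delta.$$
During the round, $\sigma r$ decreases to $\Delta$ at speed at most $4$.

We have $l_j(r)-l_{j-1}(r)=(r-(j+\frac12)\Delta)/J$. By (5), the instruction at index $j$ can act only while $\sigma r\in[j\Delta,(j+2)\Delta]$. These intervals are disjoint.

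While $|\sigma r-(j+1)\Delta|<\Delta/2$, that instruction's piece is the unique maximum. It thus acts at full strength for time at least $\Delta/4\ge2L\delta$. The flow of a distance function travels straight to the projection at unit speed, so this time suffices to complete each projection.

Every client therefore writes, shifts and inputs, in that order. The input sets $p'_1=\delta_\sigma$ and multiplies the other coordinates by a factor in $[0,1]$. This factor is $1$ if $\|p\|\le\sqrt L\delta$. By (3), aggregation gives $p'_1=\delta\beta_t(U)$.

Before round $3a$ the bits are zero, so each of these rounds multiplies $\|p\|$ by at most $\mu$. After $L^2$ rounds, $\langle A,p'\rangle<\delta\le\vartheta_A$ for all $A$, and writing stops. After $L$ further rounds, $p=0$. By (2), this happens before round $3a$.

From then until round $T-3a$, we claim that $p''=0$ and
$$0\le p'_j\le\delta\mu^{j-1}\beta_{t-j}(U)$$
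at the start of round $t$, with equality on the right for symbols of words not yet written.

Assume this at round $t$. By (W2), each word $A$ either has just been spelled or has a one where the register has a zero. In the second case $\langle A,p'\rangle<\vartheta_A$, so it is not written. In the first case $\langle A,p'\rangle=\vartheta_A+\delta\mu^L$. The write instruction, which decreases at unit rate, then raises $y_A$ by
$$\frac{(\delta\mu^L-y_A)_+}{k_0+1}\le\omega$$
and lowers the occupied register entries by the same amount. These entries stay nonnegative, and afterwards $y_A\ge\omega$. Shifting and inputting preserve the claim.

Consequently, at round $T-3a$,
$$y_{A_j(U)}\ge\omega\qquad(j\le B).\tag{9}$$
Other words can be written only in the first $3a$ and last $3a$ rounds. By (7) and (2), their coordinates always sum to at most $6a^2\le B\omega/10$.

**Step 5: The sample is decoded.** In the last $3a$ rounds, (8), (9) and Step 1 give
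$$x_z\ge\omega\ \ (z\in U),\qquad x_z=0\ \ (z\notin U),\qquad y_{A_j(U)}\ge0.9\,\omega\ \ (j\le B).$$
For the first inequality, note that $x_z$ starts at $\Omega(a)$ and changes by at most $\omega/10+3a^2/n=o(a)$. Also $v=Ve_U$, where $0\le V\le3a\nu\sqrt B=\omega\sqrt B/10$.

If $|U\setminus U'|=k\ge1$, then (W1) gives
$$\Phi_U-\Phi_{U'}\ge k\omega+0.9\,\omega(B-k)_+-B\omega/10-2\sqrt BV>0.$$
Thus $U$ attains the maximum in $f_3$.

Before round $T-3a$, (6) and (7) give $\max_{U'}\Phi_{U'}=O(an)$. Also $\gamma_2\le2T-6a$ and $\nu=o(1)$, so the deleted hinge was zero. Finally, for a training example $z$, every $U'\not\ni z$ differs from $U$. Hence $\langle e_{U'},v\rangle\le V/10$ and $f_4=0$.

The true local objective therefore dominates the simplified one everywhere and equals it along the trajectory. Subgradients of the simplified objective along the trajectory are subgradients of the true one. By uniqueness, the runs and their reports coincide. For rounds before $T-3a$, this argument uses no information about later weights.

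In the last $3a$ rounds, $\Phi_U\ge0.8B\omega>0$, and $\gamma_2$ gains at least $1$ per round. So $\chi_3=1$ in the last $a$ rounds, and the final value of $V$ satisfies
$$V\ge a\nu\sqrt B=\omega\sqrt B/30.$$
Every $z\notin U$ then has $f_4\ge\omega\sqrt B/50$, while every training example has total loss $O(T)$.

**Step 6: Return to stochastic steps.** Since $\tau\le n^2$ and $K\ge n^{18}$, Lemma 2 and Chebyshev's inequality show that, with probability $1-O(n^{-2})$, every actual report is within $\lambda/3$ of its ideal counterpart. The same holds for the final losses. Induction over rounds shows that the realized weights are admissible on this event. By (2),
$$R(\theta_T)=\Omega(T^{3/2}/L^{10.5}),\qquad R_{\mathcal S}(\theta_T)=O(T).$$

On the exceptional events, all losses are nonnegative and $O(nT)$. Both estimates therefore also hold in expectation. Since $T\ge\log^{22}n$, their difference is $\Omega(T^{3/2}/L^{10.5})$. Rescaling proves the theorem for large $n$. ∎

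### C.3 Proof of Theorem 3

By Lemma 2, it suffices to treat the ideal output $\theta$. This changes both $M$ and $\varepsilon_{gen}$ by $O(\kappa\tau/N)$.

For each sample position $j\in[N]$, draw two independent examples $z_j^+,z_j^-$ from the appropriate distribution, and denote this array by $Z$. Train on $z_j^{\sigma_j}$, where $\sigma$ is uniform on $\{\pm1\}^N$. With $D_j(\theta)=f(\theta;z_j^-)-f(\theta;z_j^+)$, we have
$$N\varepsilon_{gen}=\mathbb E\sum_j\sigma_jD_j(\theta).$$
Each $D_j$ is $2$-Lipschitz.

**Step 1: Approximation with a hidden block.** Fix $I\subseteq[N]$, meeting $m(I)$ clients. Conditionally on $(Z,\sigma_{-I})$, apply Lemma 3 to $(\sigma_I,W)$. We obtain a variable $Y_I$ that determines $W$ given $(Z,\sigma_{-I})$ and satisfies
$$H(Y_I\mid Z,\sigma_{-I})\le2b.$$
Given $\mathcal G_I=(Z,\sigma_{-I},Y_I)$, the covariance of $\sigma_I$ has operator norm at most $12$.

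Let $\bar\sigma_j=\mathbb E[\sigma_j\mid\mathcal G_I]$. Define $\theta_I$ as the ideal output with weights $W$ when the loss at each position $j\in I$ is replaced by
$$\tfrac{1+\bar\sigma_j}2f(\cdot\,;z_j^+)+\tfrac{1-\bar\sigma_j}2f(\cdot\,;z_j^-).$$
This entire run is $\mathcal G_I$-measurable. Relative to the true objective of client $i$, its local path has the additional force
$$\frac1{2n}\sum_{j\in I_i}(\sigma_j-\bar\sigma_j)(g_j^+-g_j^-).$$
Here $I_i$ is the part of $I$ held by client $i$, and $g_j^\pm$ are $\mathcal G_I$-measurable subgradients along that path. The conditional second moment of this force is at most $12|I_i|/n^2$. Lemma 1 and Minkowski's inequality give
$$\|\theta-\theta_I\|_{L^2}\le\frac{\sqrt{12}\,\kappa\tau}N\sum_i\sqrt{|I_i|}\le\frac{\kappa\tau}N\sqrt{12\,m(I)|I|}.\tag{10}$$

**Step 2: Chaining.** Build a binary tree on $[N]$. First split the clients as evenly as possible, and then split each client's positions as evenly as possible. Every child contains at least a third of its parent.

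Let $I'$ be a child of $I$. Given $(Z,\sigma_{-I'})$, the signs $\sigma_{I'}$ are uniform. Both $\theta_I$ and $\theta_{I'}$ are then functions of $(Y_I,Y_{I'})$, whose conditional entropy is at most $4b$. By (1), Cauchy–Schwarz and (10),
$$\Big|\mathbb E\sum_{j\in I'}\sigma_j[D_j(\theta_{I'})-D_j(\theta_I)]\Big|
\le\sqrt{8b}\cdot2\sqrt{|I'|}\,\|\theta_{I'}-\theta_I\|_{L^2}
\le C\sqrt b\,\frac{\kappa\tau}N|I'|\sqrt{m(I)}.$$
Along any root-to-leaf path, $\sum_I\sqrt{m(I)}=O(\sqrt m+\log n)$. All edges together therefore contribute $O(\sqrt b\,\kappa\tau(\sqrt m+\log n))$.

At the leaves, replacing $\theta_{\{j\}}$ by $\theta$ contributes $O(\kappa\tau)$ in total, by (10). At the root, $\mathbb E\sum_j\sigma_jD_j(\theta^\circ)=0$, so the same argument gives
$$\Big|\mathbb E\sum_j\sigma_jD_j(\theta_{[N]})\Big|\le4\sqrt{bN}\Big(M+\kappa\tau\sqrt{12m/N}\Big).$$
Adding these terms and dividing by $N$ proves the first assertion.

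**Step 3: Identically distributed clients.** Let $\theta^\circ(s)$ be the flow of $R$ from zero. Choose subgradients $g(s;z)\in\partial f(\theta^\circ(s);z)$ whose mean is $-\dot\theta^\circ(s)$. This deterministic path is a flow of $R_{\mathcal S_i}$ with the additional force
$$\frac1n\sum_{z\in\mathcal S_i}g(s;z)-\mathbb E_zg(s;z),$$
whose $L^2$ norm is at most $1/\sqrt n$. Lemma 1 gives $\|\theta-\theta^\circ(\tau)\|_{L^2}\le\kappa\tau/\sqrt n$. With this reference point, $M/\sqrt N\le\kappa\tau\sqrt m/N$, so the term containing $M$ is absorbed. ∎
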